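# SOLID PSEUDO-PARETO FRONTS IN THE MULTIOBJECTIVE OPTIMAL CONTROL OF A NON-SMOOTH SEMILINEAR ELLIPTIC EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christof and Müller discovered that Tikhonov-regularized control problems for the equation $-\Delta y+\max(0,y)=u$ become Gâteaux differentiable when written in terms of the state. We show that this hidden smoothness does not yield a Sard theorem. We consider $N\ge2$ objectives, namely $N-1$ tracking terms and the control cost, on an arbitrary bounded convex or $C^{1,1}$-domain in $\mathbb R^d$. We construct desired states of class $C_c^\infty$ such that, near a part of the Pareto front, every attainable objective vector is the value of a properly Pareto stationary control. The stationary values therefore contain a non-empty open subset of $\mathbb R^N$. The values of local proper Pareto optima are dense in this subset, so sharper necessary conditions for local optimality cannot remove the effect. For a single objective, we obtain a tracking problem with a unique global minimizer and global quadratic growth whose strongly stationary values fill an interval. In contrast, the stationary values have Hausdorff dimension at most $N-1$ if $d\le3$ and the max-function is smoothed, or if $d=1$ and the desired states are analytic up to the boundary.

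**Mathematics Subject Classification.** 35J61, 49J52, 49K20, 58E17, 58K05, 90C29.

*Keywords and phrases:* Multiobjective optimal control, non-smooth optimization, strong stationarity, Pareto front, Sard's theorem, Kurdyka–Łojasiewicz inequality.

## 1. INTRODUCTION

This paper investigates how much first-order conditions can reveal about the Pareto front of the problem

$$
\begin{aligned}
\text{Minimize}\quad & J(u):=\Big(\tfrac12\|y-y_{D,1}\|_{L^2}^2,\ \dots,\ \tfrac12\|y-y_{D,N-1}\|_{L^2}^2,\ \tfrac\nu2\|u\|_{L^2}^2\Big)\\
\text{w.r.t.}\quad & u\in L^2(\Omega),\quad y\in H_0^1(\Omega)\cap H^2(\Omega),\\
\text{s.t.}\quad & -\Delta y+\max(0,y)=u\ \text{ a.e. in }\Omega .
\end{aligned}\tag{M}
$$

The hypotheses on $\Omega\subset\mathbb R^d$, $N$, and $\nu$ are collected in Assumption 2.1.

The solution map of the state equation is not Gâteaux differentiable [5]. Christof and Müller [6] proved that (M) nevertheless behaves like a smooth problem in several respects. Its objectives are Gâteaux differentiable as functions of $y$. Pareto stationarity is equivalent to a multiplier system without subgradients. Weak accumulation points of weakly Pareto stationary points of mollified problems are weakly Pareto stationary. On this basis, they compute the *pseudo-Pareto front*, the image under $J$ of the Pareto stationary controls, as a substitute for the Pareto front. Bernreuther, Müller, and Volkwein [2] continue this numerical approach.

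For smooth problems, Sard's theorem guarantees that such a set is thin, since it consists of critical values of a map into $\mathbb R^N$. Under Fredholm assumptions, the argument extends to infinite dimensions [8, 13]. In finite dimensions, there is also a Sard theorem for non-smooth semialgebraic functions [3], which covers discretizations of weighted sums of (M) by quadrature. In the state variable, (M) is differentiable, has an elliptic leading part, and has semialgebraic dependence on $y$ and $\Delta y$ in its integrands. One may therefore expect its pseudo-Pareto front to be thin too, at least for smooth data.

We prove that it can be locally as large as possible. Given $\theta\in(0,1)$, Theorem 5.2 provides desired states in $C_c^\infty(\Omega)$ such that the following holds for *every* positive weight vector $\lambda$ with $\sum_n\lambda_n=1$ and $\lambda_N>\theta$:

- The weighted sum $\lambda\cdot J$ has a unique global minimizer $\bar u$ and grows quadratically away from it. Its strongly stationary values contain an interval that starts at the minimal value.
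- Near $J(\bar u)$, the pseudo-Pareto front equals the set of all attainable objective vectors. It contains an $N$-dimensional cube with vertex $J(\bar u)$.
- The values of local proper Pareto optima are dense in this part of the attainable set.

The last property limits every refinement of the conditions in [6]. Any condition that is necessary for local proper Pareto optimality, of whatever order, accepts controls whose values are dense in a cube.

The closest examples that we know for tracking problems concern non-uniqueness. Pighin [12] constructed semilinear problems with several global minimizers and with non-global local minimizers. Christof and Hafemeyer [4] obtained non-uniqueness for a large class of state equations, including the present one, when both a desired state and a desired control may be chosen. These results do not address the size of the set of stationary values. Counterexamples to Sard's theorem in Hilbert space go back to Kupka [9]. Lerario, Rizzi, and Tiberio analyzed his mechanism in [10] and constructed a sub-Riemannian endpoint map without regular values in [11]. In those counterexamples, the map is designed for the purpose. Here the equation, the domain, and the cost are prescribed, and only the smooth desired states can be chosen. We are not aware of an earlier counterexample for an elliptic tracking problem.

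Our construction uses the term that is responsible for the hidden smoothness. With $y^+:=\max(0,y)$, the control cost is determined by

$$
\tfrac12\|u\|_{L^2}^2=\tfrac12\|\Delta y\|_{L^2}^2+\|\nabla y^+\|_{L^2}^2+\tfrac12\|y^+\|_{L^2}^2. \tag{1.1}
$$

Suppose that $y$ has a narrow peak that crosses the level zero. If the peak is shifted vertically, the middle term in (1.1) changes by an amount that depends on the shape of the peak. For narrow peaks, this change dominates the cost of bending the surrounding graph. A suitable shape thus acts as a double-well potential. We arrange infinitely many such peaks in a spherical shell and show that each choice of wells gives a stationary point.

Three ingredients are borrowed. Filling an interval with the values of a binary family of critical points is Kupka's idea. Obtaining one equilibrium for each assignment of strong wells is the principle of the anti-integrable limit of Aubry and Abramovici [1]. Our decay estimate uses Widman's hole-filling technique [14].

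The paper is organized as follows. Section 2 recalls the results of [6] that we need. Section 3 defines the desired states, and Section 4 constructs the stationary points. Section 5 contains the main result. Section 6 gives two situations in which the front is thin.

### 1.1. Remarks on the notation

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the scalar product of $L^2(\Omega)$, and set $Y:=H_0^1(\Omega)\cap H^2(\Omega)$. Indicator functions are denoted by $\mathbb 1$, and Hausdorff dimension by $\dim_H$.

Radial functions are identified with functions of $r=|x|$. For these, $\Delta v=v''+(d-1)v'/r$ and $\mathrm dx=\rho(r)\,\mathrm dr$, where $\rho(r):=|\mathbb S^{d-1}|r^{d-1}$. If $d=1$, radial means even and $\rho=2$.

## 2. PROBLEM SETTING AND PRELIMINARIES

**Assumption 2.1** (Standing assumptions). The set $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain that is convex or of class $C^{1,1}$. Further, $N\ge2$, $\nu>0$, and $y_{D,1},\dots,y_{D,N-1}\in L^2(\Omega)$.

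Under this assumption, $\|\Delta\cdot\|$ is equivalent to the $H^2$-norm on $Y$. We denote the solution map of the state equation by $S$ and put $\hat J:=J\circ S^{-1}$.

We use the notions of [6], Definitions 2.3 and 3.2. A control $u$ is a *local proper Pareto optimum* if there is a $C>0$ such that, for all $\tilde u$ near $u$, the vector $\delta=J(\tilde u)-J(u)$ satisfies $-\min_n\delta_n\le C\max_n\delta_n$. It is *properly Pareto stationary* if such an inequality holds for all vectors $\delta=J'(u;v)$, $v\in L^2(\Omega)$, of directional derivatives. It is *weakly Pareto stationary* if none of these vectors has only negative components.

The images under $J$ of these three classes of controls are denoted by $\mathcal F_{\rm loc}$, $\mathcal F_{\rm p}$, and $\mathcal F_{\rm w}$. By [6], Theorem 3.1,

$$
\mathcal F_{\rm loc}\subset\mathcal F_{\rm p}\subset\mathcal F_{\rm w}\subset\mathcal A:=J(L^2(\Omega)).
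$$

**Proposition 2.2** (Hidden smoothness and strong stationarity; [6], Prop. 2.2, Thms. 4.5, 6.1, 6.2).

*i) The map $S:L^2(\Omega)\to Y$ is a bi-Lipschitz bijection.*

*ii) The functional $F(y):=\|\nabla y^+\|^2=-(y^+,\Delta y)$ is Gâteaux differentiable on $Y$, with*

$$
F'(y)g=-(y^+,\Delta g)-(\mathbb 1_{\{y>0\}}\Delta y,g). \tag{2.1}
$$

*iii) A control $u$ with state $y$ is weakly Pareto stationary if and only if there is a $\lambda\in[0,\infty)^N$ with $\sum_n\lambda_n=1$ and*

$$
\sum_{n=1}^N\lambda_n\hat J_n'(y)=\lambda_N\nu\big(-\Delta u+\mathbb 1_{\{y>0\}}u\big)+\sum_{n<N}\lambda_n(y-y_{D,n})=0\quad\text{in }Y^*. \tag{2.2}
$$

*It is properly Pareto stationary if and only if all $\lambda_n$ can be chosen positive.*

For fixed $\lambda$, we call the solutions of (2.2) the *strongly stationary points* of $\lambda\cdot J$. If all weights are positive, each local minimizer of $\lambda\cdot J$ is a local proper Pareto optimum, with $C=1/\min_n\lambda_n$.

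When $\lambda_N>0$, we normalize the weights by

$$
\mu_n:=\frac{\lambda_n}{\nu\lambda_N}\quad(n<N),\qquad m:=\sum_{n<N}\mu_n,\qquad [\mu,\zeta]:=\sum_{n<N}\mu_n\zeta_n+\frac{\zeta_N}{\nu}\quad(\zeta\in\mathbb R^N),
$$

and set $\mathcal J_\mu(y):=[\mu,\hat J(y)]$. Then (2.2) reads $\mathcal J_\mu'(y)=0$. The positive weights with $\lambda_N>\theta$ correspond to

$$
\mathcal M:=\{\mu\in(0,\infty)^{N-1}\mid m<K\},\qquad K:=\frac{1-\theta}{\nu\theta}.
$$

The functional $\mathcal J_\mu$ is coercive on $Y$ by (1.1). It is weakly lower semicontinuous because $y\mapsto-\Delta y+y^+$ is weakly sequentially continuous.

## 3. CONSTRUCTION OF THE DESIRED STATES

Fix $\theta\in(0,1)$ and an open ball $B\subset\Omega$. After a translation, $B=\{|x|<3r_0\}$.

We start with the shape of one peak. Choose $P:\mathbb R\to[0,\infty)$ with the following properties:

- $P=0$ on $(-\infty,-2]$, and $P$ is smooth and positive on $(-2,\infty)$.
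- $P(t)=4\sqrt{t+2}$ for $t>-2$ close to $-2$ and for large $t$.
- $P(t)=1$ and $P'(t)>0$ at $t=-1$ and at $t=0$.
- $U(t):=\int_0^t(P-1)$ is positive for all $t\ne0$.

For instance, take $P<1$ on $(-2,-1)$ and $P>1$ on $(0,\infty)$. On $(-1,0)$, let $P$ exceed one slightly on a short interval next to $-1$ and be smaller than one afterwards. The potential $U$ has a lower well at $0$ and an upper well at $-1$. Put $\kappa:=U(-1)>0$, and fix $s\in(0,1/4)$ such that $P'>0$ on $[-2s,2s]\cup[-1-2s,-1+2s]$.

Define an even function $\phi:\mathbb R\to\mathbb R$ by

$$
\phi\Big(\int_{-2}^t\frac2P\Big)=-t,\qquad t\ge-2 .
$$

Near zero, $\phi(\xi)=2-\xi^2$, so $\phi$ is smooth. For large $|\xi|$, it equals $2-(|\xi|-\text{const})^2$. If $\xi>0$ and $\phi(\xi)=-t$, then

$$
\phi'(\xi)=-\tfrac12P(t),\qquad \phi''(\xi)=-\tfrac14P(t)P'(t). \tag{3.1}
$$

A substitution gives

$$
\Phi(t):=\int_{\{\phi+t>0\}}|\phi'|^2\,\mathrm d\xi=\int_{-2}^tP=\Phi(0)+t+U(t)\qquad\forall t\in\mathbb R. \tag{3.2}
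$$

Next, let $k_0$ be a large integer. For $i\in\mathbb Z$, set

$$
k_i:=k_0+|i|,\qquad z_i:=e^{-\sqrt{k_i}},\qquad \ell_i:=k_i^{-2},\qquad \tau_i:=k_i^{-25},\qquad L_i:=k_i^{10},\qquad D_i:=z_iL_i^2 .
$$

The $i$-th peak will have height of order $z_i$ and width of order $\tau_i$. It will rise from a valley of depth $D_i$ and length $\ell_i$.

Let $a:=r_0$ and $b:=r_0+\sum_i\ell_i<2r_0$. Divide $(a,b)$ into consecutive closed intervals $I_i$, $i\in\mathbb Z$, with lengths $\ell_i$ and midpoints $r_i$. Write

$$
\xi_i:=\frac{r-r_i}{\tau_i},\qquad e_i:=\rho(r_i)\frac{z_i^2}{\tau_i}.
$$

Fix $\eta\in C_c^\infty((-2,2);[0,1])$ with $\eta=1$ on $[-1,1]$. Fix also a smooth non-negative partition of unity $\{\beta_i\}$ on $(a,b)$ such that $\operatorname{supp}\beta_i\subset(r_{i-1},r_{i+1})$, $\beta_i=1$ for $|r-r_i|\le\ell_i/4$, and $|\beta_i^{(j)}|\le C_j\ell_i^{-j}$ with absolute constants $C_j$. Define the radial functions

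$$
\psi:=\sum_{i\in\mathbb Z}z_i\Big(\eta(\xi_i/L_i)\big(\phi(\xi_i)+L_i^2\big)-L_i^2\beta_i\Big),\qquad
f:=\sum_{i\in\mathbb Z}\frac{z_i}{\tau_i^2}\,\frac{\eta(\xi_i)}{\int_{\mathbb R}\eta},
$$

and extend them by zero outside the shell $\{a<|x|<b\}$. On $I_i$, each derivative of $\psi$ and $f$ is bounded by a constant times $z_i$ times a power of $k_i$. All derivatives thus tend to zero at $a$ and $b$, and $\psi,f\in C_c^\infty(B)$.

Finally, choose linearly independent smooth radial functions $\vartheta_1,\dots,\vartheta_{N-1}$ with support in $I_0$ and $|\vartheta_n|\le D_0$. Our desired states are

$$
y_{D,n}:=\Delta^2\psi+f+\vartheta_n\in C_c^\infty(B),\qquad n=1,\dots,N-1. \tag{3.3}
$$

*Convention.* In Sections 3 and 4, the constants $c,C>0$ are independent of $k_0$, of $i$, of $\mu\in\mathcal M$, and of the sequence $\sigma$ introduced below. The symbol $o(1)$ denotes a quantity that tends to zero as $k_0\to\infty$, uniformly in $i$, $\mu$, $\sigma$, and the functions under consideration. All assertions are made for sufficiently large $k_0$, which is increased finitely many times.

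Each of the sequences $z_i,\ell_i,\tau_i,D_i,e_i$ has consecutive ratios $1+o(1)$, and $D_i$ decreases with $|i|$. On $I_i$, we have $|\psi|\le CD_i$ and

$$
\begin{aligned}
&\psi=z_i\phi(\xi_i)&&\text{if }|\xi_i|\le L_i,\\
&\psi\le-D_i/2&&\text{if }|\xi_i|\ge L_i,\\
&\psi=-D_i&&\text{if }\ell_i/8\le|r-r_i|\le\ell_i/4 .
\end{aligned}\tag{3.4}
$$

We substitute $y=m(\psi+h)$ with $h\in Y$. Since (1.1) is positively homogeneous of degree two, (3.3) yields

$$
\mathcal J_\mu\big(m(\psi+h)\big)=m^2\,\mathcal E_\mu(h)+\text{a term independent of }h, \tag{3.5}
$$

where

$$
\mathcal E_\mu(h):=\int_\Omega\tfrac12|\Delta h|^2+|\nabla(\psi+h)^+|^2+\tfrac12|(\psi+h)^+|^2+\tfrac m2h^2-(f+f_\mu)h\ \mathrm dx
$$

and $f_\mu:=m^{-1}\sum_n\mu_n\vartheta_n-m\psi$. Note that $|f_\mu|\le CD_i$ on $I_i$.

For functions of $r$, we put $F_i(v):=\int_{I_i}|(v^+)'|^2\rho\,\mathrm dr$. The following lemma shows that perturbations of moderate slope only shift a peak vertically.

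**Lemma 3.1** (Energy of a displaced peak). *For every $C_0>0$, there is an $R>0$ such that the following holds for large $k_0$. Suppose that $\|v\|_{C^1(I_i)}\le C_0D_i/k_i$ and that $t:=v(r_i)/z_i$ satisfies $|t|\le C_0$. Then:*

*i) $\psi+v<0$ on $I_i\cap\{|\xi_i|\ge R\}$.*

*ii) As a function of $\xi_i$, $(\psi+v)/z_i=\phi+t+o(1)$ in $C^1([-R,R])$.*

*iii) $F_i(\psi+v)=e_i(\Phi(t)+o(1))$.*

*Proof.* The $\xi_i$-derivative of $v/z_i$ is bounded by $C_0\tau_iL_i^2/k_i=C_0k_i^{-6}$. For $|\xi_i|\le L_i$, we therefore have $(\psi+v)/z_i\le\phi(\xi_i)+C_0+C_0|\xi_i|$, which is negative outside a fixed interval $(-R,R)$. For $|\xi_i|\ge L_i$, negativity follows from (3.4). This proves i), and the derivative bound also gives ii).

By i) and ii), the set $\{\psi+v>0\}$ lies between $\{\phi+t>\delta\}$ and $\{\phi+t>-\delta\}$ for some positive $\delta=o(1)$. On this set, $\rho/\rho(r_i)=1+o(1)$. Since $\Phi$ is locally Lipschitz, iii) follows. $\square$

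## 4. A BINARY FAMILY OF STATIONARY POINTS

We regard $X:=H_0^2(a,b)$ as the subspace of $Y$ consisting of radial functions that vanish outside the shell. A sequence $\sigma\in\{0,1\}^{\mathbb Z}$ assigns the well $-\sigma_i$ to the $i$-th peak. Accordingly, we define

$$
\mathcal C_\sigma:=\big\{h\in X\ \big|\ |h(r_i)/z_i+\sigma_i|\le s\ \ \forall i\in\mathbb Z\big\}.
$$

This set is weakly closed and contains $h^\circ:=-\sum_i\sigma_iz_i\beta_i$. Hence $\mathcal E_\mu$ attains its minimum on $\mathcal C_\sigma$. Up to and including Proposition 4.4, $h$ denotes any such minimizer, and

$$
w:=\psi+h,\qquad t_i:=h(r_i)/z_i .
$$

The first step is to show that the deformation caused by the large peaks does not overwhelm the small ones.

**Lemma 4.1** (Decay of constrained minimizers). *For all $i\in\mathbb Z$,*

$$
\|h''\|_{L^2(r_{i-1},r_{i+1})}\le CD_i,\qquad \|h\|_{C^1([r_{i-1},r_{i+1}])}\le CD_i/k_i .
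$$

*Proof.* Let $Q_i:=[r_i,r_{i+1}]$ and $\gamma_i:=\|h''\|_{L^2(Q_i)}$. At both ends of $Q_i$, we have $|h|\le Cz_i$. The mean value theorem thus gives

$$
\ell_i^{-1}\|h\|_{L^\infty(Q_i)}+\|h'\|_{L^\infty(Q_i)}\le C\big(z_i/\ell_i+\ell_i^{1/2}\gamma_i\big). \tag{4.1}
$$

On $Q_i$, the function $f$ has integral at most $Cz_i/\tau_i$ and is supported within distance $C\tau_i$ of the end points. Therefore

$$
\int_{Q_i}|fh|\,\mathrm dr\le Cz_i^2/\tau_i+Cz_i\|h'\|_{L^\infty(Q_i)}.
$$

Together with (4.1), the bound $|f_\mu|\le CD_i$, and Young's inequality, this implies

$$
\int_{Q_i}|h'|^2+|fh|+|f_\mu h|\,\mathrm dr\le o(1)\gamma_i^2+C\ell_iD_i^2 .
$$

Write $\mathcal E_\mu(\cdot\,;Q)$ for the contribution of an interval $Q$ of radii to $\mathcal E_\mu$. For all intervals $Q\subset Q_i$, we obtain

$$
\begin{gathered}
\mathcal E_\mu(h;Q_i)\ge c\gamma_i^2-C\ell_iD_i^2,\qquad
\mathcal E_\mu(h;Q)\ge-C(\gamma_i^2+\ell_iD_i^2),\\
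\mathcal E_\mu(h^\circ;Q)\le C\ell_iD_i^2 .
\end{gathered}\tag{4.2}
$$

The last bound uses Lemma 3.1 with $v=h^\circ$. Comparing $h$ with $h^\circ$ now gives

$$
\sum_{i\in\mathbb Z}\gamma_i^2\le C\sum_{i\in\mathbb Z}\ell_iD_i^2\le CD_0^2. \tag{4.3}
$$

For $j\ge0$, let $\chi$ be a cut-off function that equals one for $r\le r_j+\ell_j/8$, vanishes for $r\ge r_j+\ell_j/4$, and satisfies $|\chi^{(l)}|\le C\ell_j^{-l}$ for $l\le2$. Then $\tilde h:=\chi h+(1-\chi)h^\circ$ belongs to $\mathcal C_\sigma$.

On the transition interval, $f$ vanishes and $\psi$ is a negative constant. By (4.1), the $H^2$-norm of $\tilde h$ on that interval is at most $C(\gamma_j+z_j\ell_j^{-3/2})$. Its energy there is thus at most $C(\gamma_j^2+\ell_jD_j^2)$. In the inequality $\mathcal E_\mu(h)\le\mathcal E_\mu(\tilde h)$, the contributions of $r\le r_j+\ell_j/8$ cancel. With $A_j:=\sum_{i\ge j}\gamma_i^2$, the bounds (4.2) yield

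$$
A_{j+1}\le C\gamma_j^2+C\sum_{i\ge j}\ell_iD_i^2\le C\big(A_j-A_{j+1}+D_j^2\big).
$$

Hence $A_{j+1}\le\frac C{C+1}A_j+D_j^2$. Since $D_{j+1}/D_j=1+o(1)$, induction starting from (4.3) shows that $A_j\le CD_j^2$ for all $j\ge0$. The same argument applies towards the end point $a$. Thus $\gamma_i\le CD_i$ for all $i$, and (4.1) gives the second estimate. $\square$

Lemma 3.1 now applies with $v=h$. It shows that $I_i\cap\{w>0\}$ is a single interval $(r_i^-,r_i^+)$ and that, by (3.1),

$$
|w'(r_i^\pm)|=\frac{z_i}{\tau_i}\Big(\frac{P(t_i)}2+o(1)\Big)>0 .
$$

For $g\in H^2(r_0,2r_0)$, define

$$
\Lambda_i(g):=\int_{r_i^-}^{r_i^+}(w'g'-g\Delta w)\rho\,\mathrm dr=2\int_{r_i^-}^{r_i^+}w'g'\rho\,\mathrm dr+\sum_\pm\big(\rho|w'|g\big)(r_i^\pm).
$$

If we write $g=z_iG(\xi_i)$, then

$$
\Lambda_i(g)=e_i\Big(\pi_iG(0)+O\big(\|G'\|_{L^\infty(-R,R)}\big)\Big),\qquad \pi_i=P(t_i)+o(1), \tag{4.4}
$$

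where $\pi_i$ does not depend on $g$.

For $g\in Y$, the restrictions $g_\omega(r):=g(r\omega)$ belong to $H^2(r_0,2r_0)$ for almost all $\omega\in\mathbb S^{d-1}$. Let $\mathrm d\omega$ be the normalized surface measure. Then (2.1), Green's formula, and polar coordinates give

$$
F'(w)g=\int_{\mathbb S^{d-1}}\sum_i\Lambda_i(g_\omega)\,\mathrm d\omega . \tag{4.5}
$$

**Lemma 4.2** (Stationarity).

*i) For all $i$, we have $t_i=-\sigma_i+o(1)$ and $\pi_i=1+o(1)$.*

*ii) $\mathcal E_\mu'(h)=0$ in $Y^*$.*

*iii) $\Delta w<0$ on the part of $I_i$ where $|\phi(\xi_i)-\sigma_i|\le2s$.*

*Proof.* Consider the direction $z_i\beta_i$. It is constant near the $i$-th peak and vanishes near all other peaks. By (4.4) and (4.5), the terms involving $F$ and $f$ contribute $e_i(P(t_i)-1+o(1))$ to $\mathcal E_\mu'(h)(z_i\beta_i)$. By Lemma 4.1, the remaining terms are bounded by

$$
Cz_iD_i\ell_i^{-3/2}=Cz_i^2k_i^{23}=o(1)e_i. \tag{4.6}
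$$

The function $P-1$ is negative at $-\sigma_i-s$ and positive at $-\sigma_i+s$. Minimality therefore excludes both end points as values of $t_i$. The derivative in the direction $z_i\beta_i$ must then vanish, so $P(t_i)=1+o(1)$. Since $P'>0$ between the end points, i) follows.

All constraints are thus inactive, and $\mathcal E_\mu'(h)g=0$ for each $g\in X$ with compact support in $(a,b)$. For general $g\in Y$, formula (2.1) gives $\mathcal E_\mu'(h)g=(v_1,-\Delta g)+(v_0,g)$ with

$$
v_1:=-\Delta h+w^+,\qquad v_0:=\mathbb 1_{\{w>0\}}(-\Delta w+w)+mh-f-f_\mu .
$$

These functions are radial, vanish outside the shell, and have $L^2(I_i)$-norms at most $Cz_ik_i^{50}$. We may therefore replace $g$ by its spherical mean $\bar g\in H^2(a,b)$. Testing with $\bar g\sum_{|i|\le j}\beta_i$ yields

$$
|\mathcal E_\mu'(h)g|\le C\|\bar g\|_{H^2(a,b)}\sum_{|i|\ge j}z_ik_i^{54}\to0\qquad(j\to\infty).
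$$

This proves ii).

In particular, $(\rho v_1')'=\rho v_0$ on $I_i$. Lemma 4.1 and $r_i^+-r_i^-\le C\tau_i$ imply $\|v_1\|_{L^2(I_i)}\le CD_i$ and $\|v_0\|_{L^1(I_i)}\le Cz_i/\tau_i$. Integrating the differential equation twice, we obtain

$$
\|v_1\|_{L^\infty(I_i)}\le C\big(\ell_i^{-1/2}\|v_1\|_{L^2(I_i)}+\ell_i\|v_0\|_{L^1(I_i)}\big)\le Cz_i/\tau_i .
$$

Hence $|\Delta h|\le Cz_i/\tau_i$ on $I_i$, and $\Delta w=z_i\tau_i^{-2}(\phi''(\xi_i)+o(1))$ for bounded $\xi_i$. Assertion iii) follows from (3.1) and the choice of $s$. $\square$

To prove minimality, we must control perturbations of any size. Even a perturbation that is small in $Y$ can be large compared with all but finitely many peaks. We fix an exponent $q>2$ with $Y\hookrightarrow L^q(\Omega)$ and denote the norm of $H^2(r_0,2r_0)$ by $\|\cdot\|_*$.

**Lemma 4.3** (One-sided remainder estimate). *Let $g\in H^2(r_0,2r_0)$ and*

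$$
B_i(g):=F_i(w+g)-F_i(w)-\Lambda_i(g).
$$

*If $\sigma_i=0$ or $|g(r_i)|\le sz_i$, then*

$$
B_i(g)\ge-Ck_i^{-2}\|g\|_*^2. \tag{4.7}
$$

*Otherwise, (4.7) holds after subtracting $\tilde C_i\int_{I_i}|g|^q\rho\,\mathrm dr$ from its right-hand side, where $\tilde C_i$ may depend on $i$ and $k_0$.*

*Proof.* We omit the index of $k_i,z_i,\tau_i,L_i,\xi_i$. Write $w=zW(\xi)$ and $g=zG(\xi)$, and put

$$
T:=G(0),\qquad M:=\|g\|_{C^1(I_i)}/z,\qquad \Gamma:=\tau M,\qquad \hat B:=B_i(g)/e_i .
$$

Then $|T|\le M$ and $|G'|\le\Gamma$. Since $e_ik^{-27}M^2\le Ck^{-2}\|g\|_*^2$, estimate (4.7) follows whenever

$$
\hat B\ge-Ck^{-27}M^2=-Ck^{23}\Gamma^2. \tag{4.8}
$$

By (4.4) and Lemmas 3.1 and 4.2,

$$
\hat B\ge F_i(w+g)/e_i-\pi_iT-C(1+\Gamma),\qquad \tfrac12\le\pi_i\le2. \tag{4.9}
$$

If $M\ge k^{27}$, then (4.9) gives $\hat B\ge-CM$, which implies (4.8). We may thus assume $M\le k^{27}$, so that $\Gamma\le k^2$. Let $T_0\ge1$ be a large constant, independent of $k_0$.

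*Case 1: $T\le-T_0$.* For large $T_0$, inequality (4.9) gives $\hat B\ge1-C\Gamma\ge-C\Gamma^2$.

*Case 2: $T\ge T_0$.* Put $\xi_*:=\min(\sqrt T/4,L)$.

Suppose first that $\Gamma\ge\xi_*/4$. Since $\Gamma\le k^2<L/4$, this forces $\xi_*=\sqrt T/4$. Hence $1\le T\le256\Gamma^2$, and (4.9) gives $\hat B\ge-C\Gamma^2$.

Suppose now that $\Gamma<\xi_*/4$. On $[\xi_*/2,\xi_*]$, we have $W\ge-2\xi_*^2$ and $W'=-2\xi+O(1)$, provided that $T_0$ and $k_0$ are large. On this interval, it follows that

$$
W+G\ge-2\xi_*^2+T-\Gamma\xi_*>0,\qquad |W'+G'|\ge\xi_*/2 .
$$

Using $T\le k^{27}$ and $L^3=k^{30}$, we obtain

$$
F_i(w+g)/e_i\ge c\,\xi_*^3\ge c\,T\min\big(\sqrt{T_0}/64,\,k^3\big).
$$

Since $\Gamma\le T$, the other terms in (4.9) are at least $-CT$, with $C$ independent of $T_0$. Thus $\hat B\ge0$ for large $T_0$ and $k_0$. We now fix $T_0$.

*Case 3: $|T|\le T_0$ and $\Gamma\ge k^{-6}$.* Here (4.9) gives $\hat B\ge-C(1+\Gamma)\ge-Ck^{12}\Gamma^2$.

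In the remaining cases, $|T|\le T_0$ and $\Gamma\le k^{-6}$. The second bound means $\|g\|_{C^1(I_i)}\le D_i/k$, so Lemma 3.1 applies to $h+g$ as well as to $h$.

*Case 4: $s<|T|\le T_0$ and $\Gamma\le k^{-6}$.* Lemma 3.1, Lemma 4.2i), (3.2), and (4.4) show that

$$
\hat B=U(T-\sigma_i)-U(-\sigma_i)+o(1).
$$

If $\sigma_i=0$, this is positive, because $U$ has a positive minimum on $\{s\le|t|\le T_0\}$. If $\sigma_i=1$, then $\hat B\ge-C$, while $|g|\ge sz/2$ for $|\xi|\le1$. Hence $B_i(g)\ge-\tilde C_i\int_{I_i}|g|^q\rho\,\mathrm dr$.

*Case 5: $|T|\le s$ and $\Gamma\le k^{-6}$.* On $I_i$, both $w$ and $w+g$ are negative outside a set $\{|\xi|\le C\}$. Integration by parts gives

$$
B_i(g)=-\int_{I_i}\Big[(w+g)^+-w^+-\mathbb 1_{\{w>0\}}g\Big]\Delta w\,\rho\,\mathrm dr-\int_{I_i}\Big[(w+g)^+-w^+\Big]\Delta g\,\rho\,\mathrm dr .
$$

The first bracket is non-negative. It vanishes unless $|\xi|\le C$ and $|W|\le|G|$, in which case $|\phi(\xi)-\sigma_i|\le s+o(1)$. By Lemma 4.2iii), the first term on the right is therefore non-negative. The second bracket is bounded by $|g|$ and supported in an interval of length $C\tau$. Consequently, $B_i(g)\ge-C\tau^{1/2}\|g\|_*^2$, which implies (4.7). $\square$

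**Proposition 4.4** (Quadratic growth).

*i) If $g\in X$ and $|g(r_i)|\le sz_i$ for all $i$, then $\mathcal E_\mu(h+g)\ge\mathcal E_\mu(h)+\frac14\|\Delta g\|^2$. The minimizer of $\mathcal E_\mu$ on $\mathcal C_\sigma$ is unique.*

*ii) If $\sigma=0$, the same inequality holds for all $g\in Y$.*

*iii) If $\sigma$ has finite support, then $\mathcal E_\mu(h+g)\ge\mathcal E_\mu(h)+\frac18\|\Delta g\|^2$ for all $g$ in a neighborhood of zero in $Y$.*

*Proof.* All terms of $\mathcal E_\mu$ other than $F(\psi+\cdot)$ are convex. We use $\mathcal E_\mu'(h)=0$ and (4.5), and retain in $F(w+g)$ only the radial derivative in the shell. For every $g\in Y$, this gives

$$
\mathcal E_\mu(h+g)-\mathcal E_\mu(h)\ge\tfrac12\|\Delta g\|^2+\int_{\mathbb S^{d-1}}\sum_iB_i(g_\omega)\,\mathrm d\omega .
$$

We have $\int\|g_\omega\|_*^2\,\mathrm d\omega\le C\|\Delta g\|^2$ and $\sum_ik_i^{-2}=o(1)$. Lemma 4.3 thus yields the inequalities in i) and ii). By Lemma 4.2i), the difference of two minimizers satisfies the hypothesis of i), so it vanishes.

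In iii), the finitely many indices with $\sigma_i=1$ cause an additional loss of at most $\max_{\sigma_i=1}\tilde C_i\,\|g\|_{L^q}^q$. Since $q>2$, this is at most $\frac18\|\Delta g\|^2$ for small $g$. $\square$

We denote the unique minimizer by $h_{\mu,\sigma}$ and set

$$
y_{\mu,\sigma}:=m(\psi+h_{\mu,\sigma}),\qquad u_{\mu,\sigma}:=S^{-1}(y_{\mu,\sigma}),\qquad V(\mu,\sigma):=\mathcal J_\mu(y_{\mu,\sigma}).
$$

By (3.5) and Lemma 4.2, $\mathcal J_\mu'(y_{\mu,\sigma})=0$. Every $u_{\mu,\sigma}$ is therefore properly Pareto stationary.

**Lemma 4.5** (Dependence on the wells and the weights).

*i) For all $\mu\in\mathcal M$ and $\sigma,\sigma'\in\{0,1\}^{\mathbb Z}$,*

$$
\Big|V(\mu,\sigma')-V(\mu,\sigma)-\kappa m^2\sum_i(\sigma_i'-\sigma_i)e_i\Big|\le\frac{\kappa m^2}2\sum_i|\sigma_i'-\sigma_i|e_i. \tag{4.10}
$$

*ii) Let $\sigma^j$ arise from $\sigma$ by setting the entries with $|i|>j$ to zero. Then $u_{\mu,\sigma^j}\to u_{\mu,\sigma}$ in $L^2(\Omega)$.*

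*iii) The function $V(\cdot,\sigma)$ is differentiable on $\mathcal M$, and $\partial_{\mu_n}V(\mu,\sigma)=J_n(u_{\mu,\sigma})$ for $n<N$.*

*Proof.* Put $g:=\sum_i(\sigma_i-\sigma_i')z_i\beta_i$, so that $h_{\mu,\sigma}+g\in\mathcal C_{\sigma'}$. We compute the change in $\mathcal E_\mu$ when $g$ is added to $h_{\mu,\sigma}$.

By Lemma 3.1i), the contributions of $I_i$ to the terms involving $F$ and $f$ do not change if $\sigma_i=\sigma_i'$. Otherwise, by Lemmas 3.1iii) and 4.2i), their sum changes by

$$
e_i\big(U(-\sigma_i')-U(-\sigma_i)+o(1)\big)=e_i\big(\kappa(\sigma_i'-\sigma_i)+o(1)\big).
$$

As in (4.6), all other terms change by at most $o(1)\sum_i|\sigma_i'-\sigma_i|e_i$. This bounds $V(\mu,\sigma')-V(\mu,\sigma)$ from above. Interchanging $\sigma$ and $\sigma'$ proves i).

For ii), let $g_j:=-\sum_{|i|>j}\sigma_iz_i\beta_i$, which tends to zero in $X$. The preceding computation and i) show that $\mathcal E_\mu(h_{\mu,\sigma^j}+g_j)\to\mathcal E_\mu(h_{\mu,\sigma})$. By Lemma 4.2i), Proposition 4.4i) applies to the difference $h_{\mu,\sigma^j}+g_j-h_{\mu,\sigma}$. This difference therefore tends to zero in $X$, and ii) follows.

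For iii), note that the minimizers are bounded in $X$ by (4.3), and that $\mathcal E_{\mu'}\to\mathcal E_\mu$ uniformly on bounded sets as $\mu'\to\mu$. Hence $\mathcal E_\mu(h_{\mu',\sigma})\to\mathcal E_\mu(h_{\mu,\sigma})$, and Proposition 4.4i) gives $h_{\mu',\sigma}\to h_{\mu,\sigma}$.

The function $Z(\mu,h):=\mathcal J_\mu(m(\psi+h))$ is a polynomial in $\mu\in\mathcal M$ whose coefficients depend continuously on $h$. By minimality,

$$
Z(\mu',h_{\mu',\sigma})-Z(\mu,h_{\mu',\sigma})\le V(\mu',\sigma)-V(\mu,\sigma)\le Z(\mu',h_{\mu,\sigma})-Z(\mu,h_{\mu,\sigma}).
$$

Thus $V(\cdot,\sigma)$ is differentiable, with

$$
\partial_{\mu_n}V(\mu,\sigma)=\hat J_n(y_{\mu,\sigma})+\mathcal J_\mu'(y_{\mu,\sigma})(\psi+h_{\mu,\sigma}).
$$

The last term vanishes by stationarity. $\square$

## 5. PSEUDO-PARETO FRONTS WITH INTERIOR POINTS

We fix $k_0$ so large that the results of Section 4 hold and

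$$
6e_i\le\sum_{l>i}e_l\qquad\forall i\ge0. \tag{5.1}
$$

This is possible because $e_{i+1}/e_i=1+o(1)$. For $j\ge0$, let $\Sigma_j$ be the set of sequences $\sigma$ with $\sigma_i=0$ for $i<j$. Let $\mathbf 1_j$ be its largest element in the componentwise order.

**Lemma 5.1** (Absence of gaps). *Suppose that $\alpha>0$ and that $\Theta:\Sigma_j\to\mathbb R$ satisfies*

$$
\alpha\sum_i(\sigma_i'-\sigma_i)e_i\le\Theta(\sigma')-\Theta(\sigma)\le6\alpha\sum_i(\sigma_i'-\sigma_i)e_i\qquad\text{whenever }\sigma\le\sigma'. \tag{5.2}
$$

*Then $\Theta(\Sigma_j)=[\Theta(0),\Theta(\mathbf 1_j)]$.*

*Proof.* We write the elements of $\Sigma_j$ as binary words starting at the index $j$. To a finite word $p=(\sigma_j,\dots,\sigma_{i-1})$, assign the interval

$$
H_p:=[\Theta(p000\dots),\Theta(p111\dots)].
$$

By (5.1) and (5.2), $\Theta(p100\dots)\le\Theta(p011\dots)$. Hence $H_p=H_{p0}\cup H_{p1}$. For any number in $[\Theta(0),\Theta(\mathbf 1_j)]$, we can thus find a sequence $\sigma$ such that the number lies in $H_p$ for every initial segment $p$ of $\sigma$. These intervals also contain $\Theta(\sigma)$, and their lengths tend to zero. $\square$

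We can now prove the main result.

**Theorem 5.2** (Solid pseudo-Pareto fronts). *Let $\Omega$, $N$, and $\nu$ be as in Assumption 2.1, let $\theta\in(0,1)$, and let $B\subset\Omega$ be an open ball. There exist $y_{D,1},\dots,y_{D,N-1}\in C_c^\infty(B)$ such that the following holds for every $\lambda\in(0,1)^N$ with $\sum_n\lambda_n=1$ and $\lambda_N>\theta$.*

*i) The function $\lambda\cdot J$ has a unique global minimizer $\bar u$, and there is a $c>0$ with*

$$
\lambda\cdot J(u)\ge\lambda\cdot J(\bar u)+c\|u-\bar u\|^2\qquad\forall u\in L^2(\Omega).
$$

*ii) There is a $\delta_0>0$ such that $\lambda\cdot J$ takes every value in $[\lambda\cdot J(\bar u),\lambda\cdot J(\bar u)+\delta_0]$ at one of its strongly stationary points. This point can be chosen as an $L^2$-limit of local minimizers of $\lambda\cdot J$ that satisfy a local quadratic growth condition.*

*iii) There is an open neighborhood $\mathcal W\subset\mathbb R^N$ of $J(\bar u)$ with*

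$$
\mathcal W\cap\mathcal F_{\rm p}=\mathcal W\cap\mathcal A=\mathcal W\cap\big(\mathcal A+[0,\infty)^N\big)\subset\operatorname{cl}(\mathcal F_{\rm loc}).
$$

*In particular, both $\mathcal F_{\rm p}$ and $\operatorname{cl}(\mathcal F_{\rm loc})$ contain an $N$-dimensional cube with vertex $J(\bar u)$.*

*Proof.* We use the desired states (3.3). Let $\bar\mu\in\mathcal M$ correspond to $\lambda$, and set $\bar u:=u_{\bar\mu,0}$. Assertion i) follows from Proposition 4.4ii), identity (3.5), and the Lipschitz continuity of $S^{-1}$. More generally, $V(\mu,0)=\min_Y\mathcal J_\mu$ for all $\mu\in\mathcal M$.

By Proposition 4.4iii) and Proposition 2.2i), $u_{\mu,\sigma}$ is a local minimizer of $\mathcal J_\mu\circ S$ with quadratic growth whenever $\sigma$ has finite support. By Lemma 4.5ii), every $u_{\mu,\sigma}$ is a limit of such controls. Consequently,

$$
J(u_{\mu,\sigma})\in\mathcal F_{\rm p}\cap\operatorname{cl}(\mathcal F_{\rm loc})\qquad\forall\mu\in\mathcal M,\ \sigma\in\{0,1\}^{\mathbb Z}. \tag{5.3}
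$$

By (4.10), Lemma 5.1 applies to $V(\bar\mu,\cdot)$ on $\Sigma_0$. This proves ii).

We prove iii) in three steps. Put $\bar y:=S(\bar u)$ and $\bar\zeta:=J(\bar u)$.

*Step 1: The functions $\bar y-y_{D,n}$, $n<N$, are linearly independent.* Suppose that $\sum_nc_n(\bar y-y_{D,n})=0$. If $\sum_nc_n\neq0$, then $\bar y$ is smooth. The radial function $\bar u$ is of class $C^1$ in $(a,b)$ by (2.2), so $\bar y^+=\bar u+\Delta\bar y$ is of class $C^1$ there as well. This is impossible, because $\bar y$ has simple zeros at the radii $r_i^\pm$. Thus $\sum_nc_n=0$. It follows that $\sum_nc_n\vartheta_n=0$, and all $c_n$ vanish.

*Step 2: Choice of $\mathcal W$.* We claim that

$$
V(\mu,0)<[\mu,\bar\zeta]\qquad\forall\mu\in\mathcal M\setminus\{\bar\mu\}.
$$

Otherwise, $\bar y$ minimizes both $\mathcal J_\mu$ and $\mathcal J_{\bar\mu}$. Subtracting the two stationarity equations gives $\sum_n(\mu_n-\bar\mu_n)(\bar y-y_{D,n})=0$, which contradicts Step 1.

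Choose a closed ball $\mathcal B\subset\mathcal M$ centered at $\bar\mu$ such that $\max_{\mathcal B}m^2\le2\min_{\mathcal B}m^2$. By compactness, there is a $\delta>0$ with

$$
V(\mu,0)-[\mu,\bar\zeta]\le-4\delta\qquad\forall\mu\in\partial\mathcal B .
$$

Let $\alpha:=\frac\kappa2\min_{\mathcal B}m^2$, and choose $j\ge0$ so large that $\delta_1:=\alpha\sum_{i\ge j}e_i\le\delta/6$. By (4.10), each function $V(\mu,\cdot)$, $\mu\in\mathcal B$, satisfies (5.2) with this $\alpha$. In particular, $0\le V(\mu,\sigma)-V(\mu,0)\le\delta$ on $\mathcal B\times\Sigma_j$. Define

$$
\mathcal W:=\Big\{\zeta\in\mathbb R^N\ \Big|\ \max_{\mu\in\mathcal B}\big|[\mu,\zeta-\bar\zeta]\big|<\delta_1\Big\}.
$$

*Step 3: Realization of a given vector.* Let $\zeta\in\mathcal W\cap(\mathcal A+[0,\infty)^N)$, and set

$$
\Theta(\sigma):=\max_{\mu\in\mathcal B}\big(V(\mu,\sigma)-[\mu,\zeta]\big),\qquad\sigma\in\Sigma_j .
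$$

The inequalities (5.2) pass to the maximum, so $\Theta$ satisfies them. Since $V(\mu,0)$ is the global minimum of $\mathcal J_\mu$, we have $\Theta(0)\le0$. Taking $\mu=\bar\mu$ gives $\Theta(0)>-\delta_1$, and hence $\Theta(\mathbf 1_j)>0$. Lemma 5.1 provides a $\sigma\in\Sigma_j$ with $\Theta(\sigma)=0$.

On $\partial\mathcal B$, we have $V(\mu,\sigma)-[\mu,\zeta]\le-2\delta$. The maximum that defines $\Theta(\sigma)$ is therefore attained at an interior point $\mu$ of $\mathcal B$. By Lemma 4.5iii),

$$
J_n(u_{\mu,\sigma})=\zeta_n\qquad\text{for }n<N.
$$

The identity $\Theta(\sigma)=0$ reads $[\mu,J(u_{\mu,\sigma})]=[\mu,\zeta]$, so also $J_N(u_{\mu,\sigma})=\zeta_N$. By (5.3), $\zeta\in\mathcal F_{\rm p}\cap\operatorname{cl}(\mathcal F_{\rm loc})$. Since $\mathcal F_{\rm p}\subset\mathcal A\subset\mathcal A+[0,\infty)^N$, this proves iii). $\square$

We record some consequences and the scope of the example.

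**Remark 5.3.**

i) For $N=2$, parts i) and ii) concern the standard single-objective functional $\frac12\|y-y_D\|^2+\frac{\tilde\nu}2\|u\|^2$. Given $\nu_0>0$, one desired state works for all $\tilde\nu>\nu_0$. A function on a separable metric space has at most countably many strict local minimizers, so the limits in ii) cannot be replaced by strict local minimizers themselves.

ii) By the growth condition in i), the stationary points in ii) converge to $\bar u$ as their values decrease to the minimum. Hence no Kurdyka–Łojasiewicz inequality

$$
\varphi'\big(\mathcal J_{\bar\mu}(y)-\mathcal J_{\bar\mu}(\bar y)\big)\,\|\mathcal J_{\bar\mu}'(y)\|_{Y^*}\ge1
$$

holds in a punctured neighborhood of $\bar y$, whatever the desingularizing function $\varphi$. Moreover, an iteration in function space that leaves the solutions of (2.2) fixed, such as a Newton-type method, cannot converge to $\bar u$ from all starting points in a neighborhood of $\bar u$.

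iii) The theorem applies to the setting of the experiments in [6], Section 7, where $\Omega=(0,1)^2$, $N=3$, and $\nu=10^{-4}$. With $\theta<1/100$, it covers all positive weight vectors used there. Our desired states are specially constructed, and we make no claim about those in [6] or about generic data.

## 6. SITUATIONS IN WHICH THE FRONT IS THIN

This section examines the roles of the kink and of the regularity of the data. We use the following form of Sard's theorem ([7], Thm. 3.4.3): for a $C^\infty$-map from a finite-dimensional, second countable manifold into $\mathbb R^N$, the image of the set where the derivative has rank less than $N$ has Hausdorff dimension at most $N-1$.

Multipliers with $\lambda_N=0$ can be disregarded in the two dimension bounds below. For them, stationarity means $y=\sum_{n<N}\lambda_ny_{D,n}$. Such states lie in an affine subspace of $Y$ of dimension at most $N-2$, on which the objectives are locally Lipschitz.

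For $\varepsilon>0$, let $\max_\varepsilon\in C^\infty(\mathbb R)$ satisfy [6], Assumption 5.1. An example is $\max_\varepsilon(t)=\frac12(t+\sqrt{t^2+\varepsilon^2})$. A superscript $\varepsilon$ indicates that $\max(0,\cdot)$ is replaced by $\max_\varepsilon$ in (M). By [6], Proposition 5.2, the map $S^\varepsilon$ is weakly continuous and Fréchet differentiable with bijective derivatives, and $\|S^\varepsilon(u)-S(u)\|_{H^2}\le C\varepsilon$ for all $u$.

The first bound is an instance of the classical Fredholm argument [8, 13]. We include it for comparison.

**Proposition 6.1** (Smoothed problems). *If $d\le3$, then $\dim_H\mathcal F_{\rm w}^\varepsilon\le N-1$ for all $\varepsilon>0$ and all desired states in $L^2(\Omega)$.*

*Proof.* The embedding $Y\hookrightarrow C(\operatorname{cl}\Omega)$ is compact, and $\hat J^\varepsilon:Y\to\mathbb R^N$ is of class $C^\infty$. By the theorem of the alternative in [6], Lemma 4.4, the relevant stationary states arise from zeros of the smooth map $\Psi(y,\mu):=(\mathcal J_\mu^\varepsilon)'(y)\in Y^*$.

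The derivative $\partial_y\Psi$ is a compact perturbation of the isomorphism $g\mapsto(\Delta g,\Delta\cdot)$, and is therefore Fredholm. At a given zero, let $\Pi$ be a projection onto its range. Near that zero, $\{\Pi\Psi=0\}$ is a finite-dimensional smooth manifold that contains all nearby zeros of $\Psi$. At each of these zeros, the non-zero linear form $[\mu,\cdot]$ annihilates the derivative of $(y,\mu)\mapsto\hat J^\varepsilon(y)$. Countably many such manifolds cover the zero set, and Sard's theorem applies to each of them. $\square$

For our data, these thin fronts accumulate at every point of the solid set.

**Corollary 6.2** (Space-filling limits of smoothed fronts). *For the desired states (3.3) and the set $\mathcal W$ constructed in the proof of Theorem 5.2,*

$$
\lim_{\varepsilon\to0^+}\operatorname{dist}(\zeta,\mathcal F_{\rm loc}^\varepsilon)=0\qquad\forall\zeta\in\mathcal W\cap\mathcal A.
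$$

*Proof.* By density, it suffices to consider $\zeta=J(u_{\mu,\sigma})$ with $\sigma$ of finite support. Choose a closed ball around $u_{\mu,\sigma}$ on which $[\mu,J(\cdot)]$ grows quadratically. On this ball, $[\mu,J^\varepsilon(\cdot)]$ has a minimizer $u^\varepsilon$, and $|J^\varepsilon-J|\le C\varepsilon$. Hence $\|u^\varepsilon-u_{\mu,\sigma}\|^2\le C\varepsilon$. For small $\varepsilon$, the control $u^\varepsilon$ lies in the interior of the ball and is thus a local proper Pareto optimum of the smoothed problem. Finally, $J^\varepsilon(u^\varepsilon)\to\zeta$. $\square$

We return to the non-smooth equation. The desired states (3.3) vanish to infinite order where the peaks accumulate. In one dimension, such flatness cannot be avoided.

**Theorem 6.3** (Non-flat data in one dimension). *Let $\Omega=(0,1)$ and $y_{D,n}\in C^\infty([0,1])$. Suppose that each convex combination of the $y_{D,n}$ either vanishes identically or has no zero of infinite order in $[0,1]$. Then $\dim_H\mathcal F_{\rm w}\le N-1$. In particular, this holds if the desired states are analytic on $[0,1]$.*

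*Proof.* Let $u$ solve (2.2) with $\lambda_N>0$. Put $y:=S(u)$, $\chi:=\mathbb 1_{\{y>0\}}$, and $g:=\sum_n\mu_ny_{D,n}$. Then $y,u\in W^{2,\infty}(0,1)$ vanish at both end points and satisfy

$$
-y''+\chi y=u,\qquad -u''+\chi u+my=g. \tag{6.1}
$$

Testing the second equation with $y$ gives $\|u\|^2+m\|y\|^2=(g,y)$. If $g=0$, then $u=0$. We may therefore assume that $g$ has no zero of infinite order.

We claim that $y$ has finitely many zeros. Suppose that they accumulate at $x_0\in[0,1]$. Since $y''=y^+-u$ is continuous, $y$, $y'$, $y''$, and $u$ vanish at $x_0$. If $u'(x_0)\ne0$, then $y\sim-u'(x_0)(x-x_0)^3/6$ near $x_0$, which is a contradiction. Thus all Cauchy data of (6.1) vanish at $x_0$.

Let $l\ge0$ be the order of vanishing of $g$ at $x_0$. Gronwall's lemma, applied to the twice integrated system, gives $|y|+|u|=O(|x-x_0|^{l+2})$. The second equation in (6.1) then yields $u\sim c_1(x-x_0)^{l+2}$, and the first yields $y\sim c_2(x-x_0)^{l+4}$, with $c_1,c_2\ne0$. This is again a contradiction.

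Consequently, $\chi$ agrees almost everywhere with a $\{0,1\}$-valued step function whose jumps $0<x_1<\dots<x_M<1$ are zeros of $y$. Fix $M\ge0$ and the first value of the step function. There are only countably many such choices.

Now regard (6.1) as a linear boundary value problem with the parameters $p=(x_1,\dots,x_M,\mu)$. By the energy identity above and the Fredholm alternative, it is uniquely solvable whenever $m\ge0$. Variation of constants on the subintervals reduces it to a $2\times2$ linear system whose coefficients are smooth in $p$. It is therefore uniquely solvable on an open set of parameters that contains all those with $m\ge0$. On this set, the solution is locally Lipschitz in $p$ with respect to the supremum norm, and its objective vector $\tilde J(p)$ is of class $C^\infty$.

Let $p$ come from a stationary point $(y,u)$. Let $(\tilde y,\tilde u,\tilde\chi)$ belong to a parameter $\tilde p$ at a small distance $\delta$ from $p$. Using (6.1), we compute

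$$
\begin{aligned}
[\mu,\tilde J(\tilde p)-\tilde J(p)]&=(my-g,\tilde y-y)+(u,\tilde u-u)+O(\delta^2)\\
&=\big(u,(\tilde\chi-\chi)\tilde y\big)+O(\delta^2).
\end{aligned}
$$

The function $\tilde\chi-\chi$ is supported within distance $\delta$ of the zeros $x_1,\dots,x_M$ of $y$, where $\tilde y=O(\delta)$. The whole expression is thus $O(\delta^2)$. Hence $\tilde J'(p)$ has rank less than $N$, and Sard's theorem completes the proof. $\square$

For $d=1$, the desired states in Theorem 5.2 therefore cannot be replaced by ones that are analytic up to the boundary. We do not know whether the pseudo-Pareto front of (M) can have interior points for such data when $d\ge2$.
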